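# First-Order Efficiency for Probabilistic Value Estimation beyond the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lee, Zhang and Tang (2026) showed that the error of a weighted least-squares (WLS) estimator of a probabilistic value is an average of influence terms plus a remainder. Their remainder bound is quadratic in the maximum leverage $L$. For a single target, it therefore validates the first-order mean squared error (MSE) only after about $L^2$ utility evaluations.

We determine the exact leading constant of the remainder and show that this quadratic barrier is real for KernelSHAP. We then remove the barrier by a deterministic adjustment of the regression weights, which replaces one factor of $L$ by the kurtosis of the features. For degree-$k$ Shapley regression with $n$ players, the budget for relative accuracy $\epsilon$ on any nondegenerate target falls from $n^{2k}\log^2n/\epsilon^2$ to $n^k\log^2n/\epsilon$. LeverageSHAP needs no adjustment. Finally, we prove an oracle inequality, with leading constant one and no logarithmic factor, for learning the sampling law and the surrogate jointly.

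## 1 Introduction

Many attribution problems in machine learning ask how much a feature or a training source contributes to an outcome. Given a utility $u:2^{[n]}\to\mathbb R$, a probabilistic value [22] answers with
$$\phi_i(u)=\sum_{S\subseteq[n]\setminus\{i\}}\alpha_i(S)\{u(S\cup\{i\})-u(S)\},$$
where each $\alpha_i$ is a probability distribution. Semivalues, which include the Shapley value, have weights that depend only on $|S|$.

The sum has exponentially many terms, so it is estimated from $m$ sampled coalitions. KernelSHAP [15], LeverageSHAP [17] and PolySHAP [9] do this by weighted regression. Finite-sample guarantees for Shapley estimation typically control the Euclidean error of the whole vector up to a constant [6, 12, 17]. Comparing designs, or reporting the uncertainty of one player's value, requires the actual MSE.

Liu et al. [13] identified the leading term $V/m$ of this MSE and asked at which budgets it is accurate. Their Theorem 2 bounds the mean square of the WLS remainder by a multiple of $L^2/m^2$, up to a logarithm. Here $L$ is at least the dimension of the feature span. This yields a near-linear budget for the full Shapley vector with additive features. For one player, it yields a budget quadratic in the number of features.

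We strengthen that theorem in three ways.

1. For the same estimator and hypotheses, Theorem 1 removes the logarithm and finds the exact leading constant. It also improves the relative error of the first-order MSE from order $m^{-1/2}$ to order $m^{-1}$.
2. Theorem 2, our main result, shows that a deterministic reweighting removes the quadratic barrier. The budget becomes near-linear in the number of features, for each target separately.
3. Theorem 3 extends first-order efficiency from a prescribed sampling law and surrogate to the best pair in a class. The EASE procedure of [13] pursues this goal, but no error bound is given for it there.

## 2 Problem Setup and First-Order Representation

We use the framework of [13]. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The target is $\tau(u)=A^\top\phi(u)\in\mathbb R^d$. We observe $u$ at i.i.d. coalitions $S_1,\dots,S_m\sim q$.

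**WLS estimators.** Take weights $w\ge0$ supported within the support of $q$, and features $z(S)\in\mathbb R^{d_z}$. Put $\|f\|_w^2=\sum_Sw(S)f(S)^2$. Let $h_w=z^\top\beta^\star$ be the projection of $u$ onto the feature span, with $\beta^\star$ of minimum norm. We assume that $\tau(u)=C_A^\top\beta^\star$. Define
$$\tilde w=w/q,\qquad G=\mathbb E[\tilde wzz^\top]\ne0,\qquad \ell=\tilde w\,z^\top G^+z,\qquad L=\max\ell,\qquad R^2=\|C_A^\top G^+C_A\|.$$
Let $\sigma$ be the smallest positive eigenvalue of $G$, and $\kappa=\|G\|/\sigma$. For a multiplier $\omega(S)$, consider
$$\hat\tau=C_A^\top\hat\beta,\qquad \hat\beta=\arg\min_\beta\sum_{t=1}^m\omega(S_t)\tilde w(S_t)\{u(S_t)-z(S_t)^\top\beta\}^2+\lambda|\beta|^2.\tag{1}$$
The estimator in [13] has $\omega\equiv1$. As there, we take $\lambda\asymp\sigma$. The constants $c,C>0$ may depend on the constants in this relation.

**First-order representation.** The influence term, its variance and the remainder are
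$$\psi=C_A^\top G^+\tilde wz\,(u-h_w),\qquad V=\mathbb E|\psi|^2,\qquad r_m=\hat\tau-\tau-\frac1m\sum_t\psi(S_t).$$
We write $\mathrm{MSE}=\mathbb E|\hat\tau-\tau|^2$. Theorem 2 of [13] states that
$$\mathbb E|r_m|^2\le CR^2L^2\Big[\frac{\log d_z}{m^2}\Big(1+\frac{L\log d_z}m\Big)\|u\|_w^2+d_zm^2\kappa^2e^{-cm/L}\max(\tilde wu^2)\Big].\tag{2}$$

**Whitened coordinates.** Let the columns of $U$ be an orthonormal basis of $\operatorname{range}(G)$, and let $G_0=U^\top GU$. Set
$$x=\tilde w^{1/2}G_0^{-1/2}U^\top z,\qquad e=\tilde w^{1/2}(u-h_w),\qquad \xi=xe,\qquad B=xx^\top-I,$$
$$\theta=G_0^{1/2}U^\top\beta^\star,\qquad P=\lambda G_0^{-1},\qquad F=C_A^\top UG_0^{-1/2}.$$
Then $\mathbb EB=0$, $\mathbb E\xi=0$, $|x|^2=\ell$, $|\theta|=\|h_w\|_w$, $\|F\|=R$ and $\psi=F\xi$. A subscript $t$ denotes evaluation at $S_t$. Our bounds use the leverage-weighted residual
$$T=\mathbb E|\xi|^2=\sum_Sw\,\ell\,(u-h_w)^2\le L\|u-h_w\|_w^2.$$
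Several of them assume, for a sufficiently large constant $C_0$, that
$$m\ge C_0L\log(2m\kappa).\tag{3}$$

## 3 Non-Asymptotic Bounds for the Remainder

### 3.1 The Exact Size of the Remainder

We begin with the unmodified estimator. Define
$$Q=\big|F(\mathbb E[\ell\xi]+P\theta)\big|^2+\tfrac12\,\mathbb E\big|F(B_1\xi_2+B_2\xi_1)\big|^2 .$$

**Theorem 1 (Exact remainder of WLS estimators).** *Let $\omega\equiv1$.*

*(a) For every $m\ge1$, both $\mathbb E|r_m|^2$ and $|\mathrm{MSE}-V/m|$ are at most*
$$CR^2\Big[\Big(1+\frac Lm\Big)\frac{LT+\|h_w\|_w^2}{m^2}+d_zm^2\kappa^2e^{-cm/L}\big(T+\|h_w\|_w^2\big)\Big].$$

*(b) Under (3),*
$$\big|\,m\|r_m\|_2-\sqrt Q\,\big|\le CR\sqrt{LT+\|h_w\|_w^2}\ \sqrt{\frac{L\log(2m\kappa)}m}.$$

For $d_z\ge2$, part (a) implies (2). It has no logarithm, and the factor $L^2$ now multiplies only the residual. It also bounds $\mathrm{MSE}-V/m$ at order $m^{-2}$, whereas Lemma 1 of [13] gives order $m^{-3/2}$.

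### 3.2 Target-Wise Bounds via Leverage Adjustment

The first term of $Q$ is a squared bias. It can be of order $L^2$ even for a scalar target, as Proposition 1 will show. To remove it, we use the *leverage-adjusted* estimator, which is (1) with
$$\omega(S)=\{1-\ell(S)/m\}^{-1}.\tag{4}$$
These multipliers are due to Niu et al. [18], who used them to correct the bias of an inverted sample Gram matrix. They require no utility evaluations. When $\ell$ is constant, they merely rescale $\lambda$.

Define the kurtosis of the features by
$$\chi=\sup_{|a|=1}\mathbb E(a^\top x)^4=\sup_{h=z^\top\beta}\frac{\sum_Sw\tilde w\,h^4}{\|h\|_w^4}.$$
It always satisfies $1\le\chi\le L$.

**Theorem 2 (Target-wise remainder bound).** *Assume (3). For every utility and every scalar target, the leverage-adjusted estimator satisfies*
$$\mathbb E\,r_m^2\le CR^2\,\frac{\chi T+\|h_w\|_w^2}{m^2},\qquad \Big|\mathrm{MSE}-\frac Vm\Big|\le C\,\frac{LV+R^2(\chi T+\|h_w\|_w^2)}{m^2}.$$
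*If $\ell$ is constant, the same bounds hold with $\omega\equiv1$. For vector targets, they hold with $R^2$ replaced by $\operatorname{tr}(C_A^\top G^+C_A)$.*

The factor $L^2\log d_z$ in (2) has become $\chi L$. The influence term, and hence the first-order MSE, is unchanged.

**Remark 1 (Comparison with least-squares theory).** For misspecified least squares, Mourtada [16] bounds the expected excess risk by its leading term plus $O((d_z/m)^{3/2})$, under small-ball and moment conditions. For a single linear functional, the usual requirement is $m\gg d_z^2$ [20]. An estimated bias correction lowers it to $m\gg d_z^{3/2}$ without knowledge of the design law [4]. Debiased estimators reach linear sample sizes for average treatment effects [10, 14]. Theorem 2 uses the known design law, covers every linear functional of one regression fit, and controls the MSE non-asymptotically. Its resolvent step follows the leave-one-out approach to inversion bias in [7, 18].

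### 3.3 Consequences for Shapley Estimators

For $0<s=|S|<n$, let $w(S)=(n-1)/\{\binom nss(n-s)\}$. Its total mass is $W\asymp\log n$. Let $\mathcal P_k$ consist of the polynomials of degree at most $k$ in the inclusion indicators that vanish at $\emptyset$ and $[n]$. We take a $w$-orthonormal basis of $\mathcal P_k$ as features, so that $\kappa=1$.

KernelSHAP has $k=1$ and the *kernel law* $q=w/W$. LeverageSHAP has $k=1$ and the *size-uniform law* $q(S)=1/\{(n-1)\binom ns\}$. PolySHAP uses $k\ge2$. As usual, the efficiency constraint is imposed by first subtracting $u(\emptyset)+s\{u([n])-u(\emptyset)\}/n$ from $u$.

Since $\sum_i\phi_i=u([n])-u(\emptyset)$, it suffices to consider *contrasts* $a^\top\phi$ with $a\perp\mathbf 1$ and $|a|=1$. Up to scale and a known shift, these include the value of every player and every proper group.

**Corollary 1 (Remainder bound for degree-$k$ Shapley regression).** *Fix $k\ge1$. Under the size-uniform law, $L\le C_kn^k$ and $\chi\le C_k\log n$. For $m\ge C_kn^k\log n$, the leverage-adjusted estimator of every contrast therefore satisfies*
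$$\mathbb E\,r_m^2\le C_k\frac{n^k\log n\,\|u-h_w\|_w^2+\|h_w\|_w^2}{m^2}\le C_k'\,\|u\|_\infty^2\frac{n^k\log^2n}{m^2}.$$
*For $k=1$, no adjustment is needed. Under the kernel law, the adjusted estimator satisfies the same statements with $n^k$ replaced by $n^k\log n$.*

The table lists budgets that suffice for $|\mathrm{MSE}/(V/m)-1|\le\epsilon\le1$. As in [13], it assumes a bounded utility and a nondegenerate variance: $V\gtrsim1$ for a contrast and $V\gtrsim n$ for the centered vector. The middle column follows from (2) and Lemma 1 of [13]. An asterisk marks the use of (4), and PolySHAP uses the size-uniform law.

| Estimator and target | From [13] | This paper |
|---|---|---|
| LeverageSHAP, one contrast | $n^2\log^2n/\epsilon^2$ | $n\log^2n/\epsilon$ |
| KernelSHAP, one contrast | $n^2\log^4n/\epsilon^2$ | $n\log^3n/\epsilon$ (\*) |
| PolySHAP, one contrast | $n^{2k}\log^2n/\epsilon^2$ | $n^k\log^2n/\epsilon$ (\*) |
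| PolySHAP, all players | $n^{2k-1}\log^2n/\epsilon^2$ | $n^k\log^2n/\epsilon$ (\*) |
| LeverageSHAP, all players | $n\log^2n/\epsilon^2$ | $n\log n+n/\epsilon$ |
| KernelSHAP, all players | $n\log^4n/\epsilon^2$ | $n\log^2n+n\log n/\epsilon$ |

The last two rows use Theorem 1 and the identity $V=R^2T$. The next result shows that our bounds are essentially attained and that the adjustment cannot be omitted in general.

**Proposition 1 (Sharpness).** *Let $n$ be sufficiently large.*

*(a) For LeverageSHAP, the centered Shapley vector, every utility and $m\ge Cn\log n$,*
$$\mathbb E|r_m|^2\asymp(LT+\|h_w\|_w^2)/m^2 .$$

*(b) There are a utility with $\|u\|_\infty\le1$ and a contrast with $V\asymp\log n$ for which unadjusted KernelSHAP has $\mathbb E\,r_m^2\ge cn^2\log^2n/m^2$ whenever $m\ge Cn\log^2n$. In this range, $\mathrm{MSE}/(V/m)\to\infty$ if $m=o(n^2\log n)$.*

Averaging (a) over an orthonormal basis of contrasts gives a mean squared remainder of at least $cT/m^2$. Thus, for LeverageSHAP, the term $\chi T$ in Theorem 2 is within $O(\log n)$ of optimal for every game.

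## 4 Efficiency-Aware Estimation with a Learned Design

We now learn both the sampling law and the surrogate, for an arbitrary probabilistic value. Write $\tau(u)=\sum_Sf(S)$ with $f=\rho u$, where $\rho(S)\in\mathbb R^d$ is known. For a surrogate vector $h=(h_1,\dots,h_d)$, let $g_h=(\rho_jh_j)_j$. The criterion of [13] is
$$V(q,h)=\sum_j\operatorname{Var}_q[\rho_j(u-h_j)/q].$$

Let $\mathcal H$ be a linear class of surrogate vectors of dimension $p$. Let $\mathcal Q$ consist of the positive laws that are constant on each cell of a partition $C_1,\dots,C_K$, and put $J=K+p$. Fix $\mu\in\mathcal Q$, with cell masses $\pi_k$, and a known $M>0$ such that $|f|\le M\mu$.

Let $\mathcal G$ be spanned by the functions $g_h$ and the cellwise constant $\mathbb R^d$-valued functions. Define
$$\|g\|_\mu^2=\sum_S\frac{|g(S)|^2}{\mu(S)},\qquad \nu(S)=\sup_{0\ne g\in\mathcal G}\frac{|g(S)|^2}{\mu(S)\|g\|_\mu^2},\qquad q_0=\frac12\Big(\mu+\frac{\nu}{\sum_S\nu(S)}\Big).$$

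**Stage 1: Joint fit on pilot samples.** Draw $N<m$ coalitions from $q_0$. Set $\eta=M\sqrt{J/N}$ and $b_k^2=25M^2+256\eta^2N\pi_k$. Writing $k(S)$ for the cell of $S$, let $(\hat g,\hat a)$ minimize the convex function
$$\Psi(g,a)=\sum_{t=1}^N\frac{|f(S_t)-g(S_t)|^2}{\mu(S_t)q_0(S_t)\,a_{k(S_t)}}+\sum_{k=1}^K\Big(\frac{b_k^2}{a_k}+N\pi_ka_k\Big)+\frac{2J}\eta\|g\|_\mu^2\tag{5}$$
over $\mathcal G\times(0,\infty)^K$. Set $\hat q(S)\propto\mu(S)\hat a_{k(S)}$. Let $\bar g(S)$ be the projection of $\hat g(S)$ onto the centered ball of radius $M\mu(S)$.

**Stage 2: Estimation.** Draw $m-N$ fresh coalitions from $\hat q$ and return
$$\hat\tau=\sum_S\bar g(S)+\frac1{m-N}\sum_{t>N}\frac{f(S_t)-\bar g(S_t)}{\hat q(S_t)}.$$
The first sum involves no utility evaluations. Replacing it by an average of $\bar g/\mu$ over $m^2$ independent draws from $\mu$ adds at most $M^2/m^2$ to the MSE.

**Theorem 3 (Oracle inequality for a learned design).** *The estimator is unbiased. For every $q\in\mathcal Q$ and every $h\in\mathcal H$ with $\|g_h\|_\mu\le M$,*
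$$\mathrm{MSE}\le\frac{\big(\sqrt{V(q,h)}+70M\sqrt{J/N}\big)^2}{m-N}.$$
*If $m\ge64J$ and $N=\lceil J^{1/3}m^{2/3}\rceil$, then also*
$$\mathrm{MSE}\le \frac{V(q,h)}m+\frac{CM^2J^{1/3}}{m^{4/3}}.$$

For the standard surrogate class, the norm restriction can be removed.

**Corollary 2 (Oracle efficiency for semivalues).** *Consider the full vector of any semivalue, with $\|u\|_\infty\le1$. Use the size partition and the shared surrogates $h(S)=\gamma_{|S|}+\sum_{i\in S}\beta_i$. Put $\Lambda=\sum_S|\rho(S)|$. There is a choice of $\mu$, independent of $u$, such that for $m\ge Cn$,*
$$\mathrm{MSE}\le\inf_{q\in\mathcal Q,\,h\in\mathcal H}\frac{V(q,h)}m+\frac{C\Lambda^2n^{1/3}}{m^{4/3}}.$$
*For the Shapley value, the last term is $O((n/m)^{4/3})$.*

**Remark 2 (Comparison with adaptive allocation).** The two-stage scheme is a regularized variant of EASE [13]. Joint convexity in sampling weights and control variates was observed by He and Owen [11]. Inverse-probability penalties appear in [1], and leave-one-out analysis of bounded regression in [8].

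Without a surrogate, Carpentier and Munos [3] obtain pseudo-regret of order $K^{1/3}m^{-4/3}\sqrt{\log(mK)}$ and a lower bound of order $K^{1/3}m^{-4/3}$. Chen et al. [5] learn allocation and regression together for two arms, assuming residual variances bounded below. Theorem 3 bounds the true MSE, permits a surrogate shared across many cells, and needs no lower bound on any variance.

## 5 Discussion: Beyond Single-Coalition Sampling

For features of moderate kurtosis, the first-order MSE of adjusted WLS is accurate for each nondegenerate target at a budget near-linear in $L$. Our analysis covers independent single-coalition draws. We have not treated bundled or without-replacement sampling, nor revisited the Hájek-type bound of [13]. We also do not claim that the exponent $4/3$ in Corollary 2 is optimal for the full Shapley vector.

## References

1. Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. COLT, 2018.
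2. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.
3. A. Carpentier, R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.
4. W. Chang, A. Kuchibhotla, A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint, 2023.
5. F. Chen, S. Ge, J. Qian, C. Harshaw. Sigmoid-FTRL: design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905.
6. T. Chen et al. A unified framework for provably efficient algorithms to estimate Shapley values. NeurIPS, 2025.
7. M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney. Sparse sketches with small inversion bias. COLT, 2021.
8. J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
9. F. Fumagalli, R. T. Witter, C. Musco. PolySHAP: extending KernelSHAP with interaction-informed polynomial regression. arXiv:2601.18608.
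10. Y. Gu, L. Liu, W. Ma. Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.
11. H. He, A. Owen. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.
12. W. Li, Y. Yu, B. K. H. Low. Adalina: adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.
13. Z. Liu, K. Lee, Y. Zhang, W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.
14. X. Lu, F. Yang, Y. Wang. Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
15. S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS, 2017.
16. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
17. C. Musco, R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. ICLR, 2025.
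18. C. Niu, Z. Liao, Z. Ling, M. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. ICML, 2025.
19. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge, 2014.
20. F. Portier, J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.*, 2019.
21. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
22. R. Weber. Probabilistic values for games. In *The Shapley Value*, Cambridge, 1988.

# Supplementary Material

## A Proofs

Let $r=\operatorname{rank}G=\mathbb E\ell$, so that $1\le r\le\min(L,d_z)$. We have
$$\|B\|\le L,\qquad \mathbb EB^2\preceq LI,\qquad \|P\|\le C,\qquad \|P^{-1}\|\le C\kappa .$$
The ridge solution lies in $\operatorname{range}(G)$, and its normal equations give
$$\hat\tau-\tau=F\delta,\qquad \delta=\Big(P+\sum_t\omega_tx_tx_t^\top\Big)^{-1}\Big(\sum_t\omega_t\xi_t-P\theta\Big).$$
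Thus $r_m=F\Delta$, where $\Delta=\delta-\bar\xi$ and $\bar\xi=m^{-1}\sum_t\xi_t$.

We use two standard inequalities. Matrix Bernstein [21, Theorem 1.4] gives, for any fixed $\mathcal I\subseteq[m]$,
$$\mathbb P\Big(\Big\|\sum_{t\in\mathcal I}B_t\Big\|\ge y\Big)\le2r\exp\Big(-\frac{y^2}{2mL+2Ly/3}\Big).\tag{6}$$
The Efron–Stein inequality [2, Theorem 3.1] gives $\operatorname{Var}Z\le\sum_t\mathbb E(Z-Z_t)^2$ whenever each $Z_t$ is a function of the observations other than $S_t$.

### A.1 Proof of Theorem 1

Put $D=(\sum_tB_t+P)/m$ and $v=D\bar\xi+P\theta/m$. Then
$$(I+D)\Delta=-v.\tag{7}$$

**Step 1: Compute the quadratic term.** Let $\xi'$ be any mean-zero vector function of $S$, and let $T'=\mathbb E|\xi'|^2$. Then
$$mD\bar\xi'=\frac1m\sum_{s<t}(B_s\xi_t'+B_t\xi_s')+\mathbb E[B\xi']+\Big\{\frac1m\sum_t(B_t\xi'_t-\mathbb E[B\xi'])+P\bar\xi'\Big\}.\tag{8}$$
The summands over $s<t$ are centered and mutually orthogonal, and each has second moment at most $4LT'$. For unit $a$, we have $|a^\top\mathbb E[B\xi']|\le\|Ba\|_2\|\xi'\|_2\le\sqrt{LT'}$. The term in braces has $L^2$ norm at most $CL\sqrt{T'/m}$. Hence
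$$\|D\bar\xi'\|_2^2\le C(1+L/m)LT'/m^2.\tag{9}$$

**Step 2: Bound the bad event.** Fix $0<\eta\le1/2$. For each $t$, the event $\|D\|>\eta$ implies
$$\Big\|\sum_{s\ne t}B_s\Big\|>\eta m-L-\|P\|.$$
The latter event is independent of $S_t$ and has probability at most $Cre^{-c\eta^2m/L}$. This follows from (6) if $\eta m\ge2(L+\|P\|)$, and is trivial otherwise.

We always have $|\Delta|\le C\kappa(m|\bar\xi|+|\theta|)$ and $|\bar\xi|^2\le m^{-1}\sum_t|\xi_t|^2$. Therefore
$$\mathbb E\big[|\Delta|^2\mathbf 1\{\|D\|>\eta\}\big]\le Crm^2\kappa^2e^{-c\eta^2m/L}(T+|\theta|^2).\tag{10}$$
When $\|D\|\le1/2$, (7) gives $|\Delta|\le2|v|$. Together with (9) and (10), this bounds $\|\Delta\|_2^2$ by a constant times the bracket in (a). The remainder bound follows.

**Step 3: Bound the cross term.** Take $\xi'=F^\top F\xi$, so that $T'\le R^4T$. Then
$$\mathrm{MSE}-V/m=2\,\mathbb E\langle\bar\xi',\Delta\rangle+\mathbb E|r_m|^2 .$$
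By (7) and $\mathbb E\bar\xi'=0$,
$$\mathbb E\langle\bar\xi',\Delta\rangle=-\mathbb E\langle\bar\xi',D\bar\xi\rangle-\mathbb E\langle D\bar\xi',\Delta\rangle .$$
By independence, the first expectation on the right equals $m^{-2}\mathbb E\langle\xi',(B+P)\xi\rangle$. Its absolute value is at most $CR^2LT/m^2$. The second is at most $\|D\bar\xi'\|_2\|\Delta\|_2$ in absolute value. Applying (9) and Step 2 proves (a).

**Step 4: Identify the constant.** Choose $\eta^2=C_1L\log(2m\kappa)/m$, which is at most $1/4$ if $C_0\ge4C_1$. For large $C_1$, the right side of (10) is at most $m^{-6}(T+|\theta|^2)$. Since $\|D\|\le CL\le Cm$,
$$\|\Delta+v\|_2=\|D\Delta\|_2\le\eta\|\Delta\|_2+Cm^{-2}\sqrt{T+|\theta|^2}\le C\eta\sqrt{LT+|\theta|^2}/m .$$
Moreover, (8) and $\mathbb E[B\xi]=\mathbb E[\ell\xi]$ give $\big|\,m\|Fv\|_2-\sqrt Q\,\big|\le CRL\sqrt{T/m}$. The triangle inequality proves (b). ∎

### A.2 Proof of Theorem 2

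By scaling, assume that $F=c^\top$ for a unit vector $c$. Put $H^2=\chi T+|\theta|^2$. By (3), $1\le\omega\le2$ and $\chi\le L\le m$. For $j\in\{m-2,m-1,m\}$, define
$$\Gamma_j=m\Big(P+\sum_{t\le j}\omega_tx_tx_t^\top\Big)^{-1},\qquad \delta_j=\frac{\Gamma_j}m\Big(\sum_{t\le j}\omega_t\xi_t-P\theta\Big).$$
Abbreviate $\Gamma=\Gamma_{m-1}$ and $\delta'=\delta_{m-1}$. The unsubscripted variables $x,e,\xi,\ell,\omega$ refer to $S_m$, which is independent of $(\Gamma,\delta')$. For fixed vectors $a,b$, Cauchy–Schwarz gives
$$\mathbb E(a^\top x)^2(b^\top x)^2\le\chi|a|^2|b|^2.\tag{11}$$

**Step 1: Establish crude moment bounds.** We claim that
$$\mathbb E\|\Gamma_j\|^4\le C,\qquad \mathbb E\big[(1+\|\Gamma\|^2)|\delta'|^2\big]\le C\big(T/m+|\theta|^2/m^2\big).\tag{12}$$
We always have $\|\Gamma_j\|\le Cm\kappa$, and $\|\Gamma_j\|\le2$ unless $\lambda_{\min}(\sum_{t\le j}x_tx_t^\top)<m/2$. Dropping a summand only enlarges this exceptional event. By (6) and (3), its probability is therefore at most $(2m\kappa)^{-6}$, even conditionally on any one observation. This proves the first bound.

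Since $\mathbb E\xi=0$, $\mathbb Exx^\top=I$ and $0\le\omega-1\le2\ell/m$, Bessel's inequality gives
$$|\mathbb E[\omega\xi]|^2\le\mathbb E[(\omega-1)^2e^2]\le4LT/m^2 .$$
Thus $\mathbb E|\sum_{t<m}\omega_t\xi_t|^2\le8mT$, which gives the second bound off the exceptional event. On that event, use $|\sum_t\omega_t\xi_t|^2\le4m\sum_t|\xi_t|^2$ and the conditional probability bound.

**Step 2: Control the resolvent in fixed directions.** Set
$$\alpha=\frac{\omega}{1+\omega x^\top\Gamma x/m}\in(0,2].$$
The Sherman–Morrison formula gives
$$\omega\Gamma_mx=\alpha\Gamma x,\qquad \Gamma_m=\Gamma-\frac\alpha m\Gamma xx^\top\Gamma,\qquad \delta-\delta'=\frac\alpha m\Gamma x\,(e-x^\top\delta').\tag{13}$$
The choice (4) gives $1/\alpha=1+x^\top(\Gamma-I)x/m$. This is the cancellation on which the proof rests. With
$$\zeta=\sup_{|a|=|b|=1}\|a^\top(\Gamma-I)b\|_2<\infty,$$
it implies
$$\mathbb E[(\alpha-1)^2\mid S_m]\le4\ell^2\zeta^2/m^2.\tag{14}$$

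Fix unit vectors $a,b$. Efron–Stein, the rank-one update from $\Gamma_{m-2}$ to $\Gamma$, and (11) yield
$$\operatorname{Var}(a^\top\Gamma b)\le m\cdot\frac4{m^2}\,\chi\,\mathbb E\|\Gamma_{m-2}\|^4\le C\chi/m .$$
Next take expectations in $I=\Gamma_m(P+\sum_t\omega_tx_tx_t^\top)/m$. By exchangeability and (13),
$$I=\mathbb E[\Gamma_m]P/m+\mathbb E\Gamma+\mathbb E[(\alpha-1)\Gamma xx^\top].$$
Since $\|a^\top\Gamma x\|_2\le C$, inequality (14) gives
$$|a^\top(\mathbb E\Gamma-I)b|\le C/m+C\|(\alpha-1)x^\top b\|_2\le C(1+L\zeta)/m.\tag{15}$$
Combining the mean and the variance, $\zeta\le C\sqrt{\chi/m}+CL\zeta/m$. For large $C_0$, the last term is absorbed on the left, so
$$\zeta\le C\sqrt{\chi/m}.\tag{16}$$

**Step 3: Bound the bias.** Exchangeability, (13) and $\mathbb E[\Gamma\xi]=0$ give
$$\mathbb E\delta=\mathbb E[(\alpha-1)\Gamma\xi]-\mathbb E[\Gamma_m]P\theta/m .$$
For unit $a$, (14) and (16) imply
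$$|a^\top\mathbb E[(\alpha-1)\Gamma\xi]|\le C\|(\alpha-1)e\|_2\le C\zeta\sqrt{LT}/m\le CH/m .$$
Also, $|\mathbb E[\alpha(a^\top\Gamma x)(x^\top\delta')]|\le C\|\delta'\|_2\le CH$. The last identity in (13) now gives
$$|\mathbb E\delta|+|\mathbb E\delta'|\le CH/m.\tag{17}$$

**Step 4: Bound the variance.** Let
$$Z=c^\top\Delta,\qquad Z'=c^\top\Big(\delta'-\frac1m\sum_{t<m}\xi_t\Big),\qquad Y=c^\top(\alpha\Gamma-I)x .$$
By (13),
$$m(Z-Z')=Ye-\alpha(c^\top\Gamma x)(x^\top\delta').\tag{18}$$
Since $Y=\alpha c^\top(\Gamma-I)x+(\alpha-1)c^\top x$, we have
$$\mathbb E[Y^2\mid S_m]\le C\zeta^2\ell.\tag{19}$$
The first term of (18) therefore has second moment at most $C\chi T/m$. By (11) and (12), the second has second moment at most $4\chi\,\mathbb E[\|\Gamma\|^2|\delta'|^2]\le CH^2/m$. Efron–Stein gives $\operatorname{Var}Z\le CH^2/m^2$. Since $\mathbb EZ=c^\top\mathbb E\delta$, (17) completes the remainder bound.

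**Step 5: Bound the cross term.** By exchangeability and independence,
$$|\mathbb E[(c^\top\bar\xi)Z]|=|\mathbb E[(c^\top\xi)(Z-Z')]|\le\sqrt V\,\big\|\mathbb E[Z-Z'\mid S_m]\big\|_2 .$$
Rewrite the right side of (18) as $Ye-Yx^\top\delta'-(c^\top x)(x^\top\delta')$. Each of the three conditional means has $L^2$ norm at most $C\sqrt L\,H/m$:

- Write $Y=c^\top(\Gamma-I)x+(\alpha-1)c^\top\Gamma x$. Then (14) and (15) give $|\mathbb E[Y\mid S_m]|\le C\sqrt\ell\,(1+L\zeta)/m$. The first norm is thus at most $C\sqrt T(1+L\zeta)/m\le C\sqrt{L\chi T}/m$.
- By (19) and conditional Cauchy–Schwarz, the second norm is at most $C\zeta\sqrt L\,\|\delta'\|_2$. Now apply (12) and (16).
- By (11), the third norm is at most $\sqrt\chi\,|\mathbb E\delta'|$. Now apply (17) and $\chi\le L$.

The cross term is therefore at most $C\sqrt{LV}\,H/m^2\le C(LV+H^2)/m^2$, which proves the MSE bound.

If $\ell$ is constant, the unadjusted estimator equals the adjusted one with penalty $\omega\lambda\in[\lambda,2\lambda]$. The vector statement follows by summing over coordinates. ∎

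### A.3 Proof of Theorem 3

**Step 1: Reduce to a stratified criterion.** Split $\mathcal G$ orthogonally into the cellwise constants and a complement of dimension at most $p$. The constants contribute $\mu(S)/\pi_{k(S)}$ to $\nu(S)$. The complement contributes at most $\sum_j|g_j(S)|^2/\mu(S)$, for an orthonormal basis $(g_j)$. Hence $\sum_S\nu(S)\le J$, and
$$|g(S)|^2\le2J\mu(S)q_0(S)\|g\|_\mu^2\qquad(g\in\mathcal G).\tag{20}$$

Define
$$n_k(g)^2=|C_k|\sum_{S\in C_k}|g(S)|^2,\qquad \Phi(g)=\sum_kn_k(f-g).$$
Then $\|g\|_\mu^2=\sum_kn_k(g)^2/\pi_k$. Let $g^*$ be $g_h$ plus the cellwise mean of $f-g_h$, and put $t_h=\sum_S(f-g_h)$. Because $qt_h$ is cellwise constant,
$$V(q,h)=\sum_S\frac{|f-g_h-qt_h|^2}q\ge\sum_k\frac{n_k(f-g^*)^2}{q(C_k)}\ge\Phi(g^*)^2.\tag{21}$$
Orthogonality and $\|f\|_\mu,\|g_h\|_\mu\le M$ give
$$\|g^*\|_\mu^2\le2M^2,\qquad \Phi(g^*)\le2M.\tag{22}$$

Given the pilot, $\hat\tau$ is unbiased and has MSE at most $\mathcal U/(m-N)$, where $\mathcal U=\sum_S|f-\bar g|^2/\hat q$. It suffices to prove, for every $g^*\in\mathcal G$ satisfying (22), that
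$$\mathbb E\,\mathcal U\le\{\Phi(g^*)+70\eta\}^2.\tag{23}$$
The first claim then follows from (21). For the second, use also $\Phi(g^*)\le2M$, $N\le m/2$, and $N/m+\eta/M\le C(J/m)^{1/3}$.

**Step 2: Add one observation.** Add an independent draw from $q_0$ to the first sum in (5), leaving all constants unchanged. Let $(g,a)$ be the new minimizer and $2NZ^+$ the new minimum. Put
$$\varepsilon_t=\frac{f-g}{\sqrt{\mu q_0}}(S_t),\qquad v_t=\frac{\varepsilon_t}{a_{k(S_t)}} .$$
Stationarity in $a_k$ gives $N\pi_ka_k^2=b_k^2+\sum_{S_t\in C_k}|\varepsilon_t|^2$. Consequently,
$$a_k\ge16\eta,\qquad\sum_{S_t\in C_k}|v_t|^2\le N\pi_k,\qquad\sum_t\frac{|\varepsilon_t|^2}{a_{k(S_t)}}\le N\sum_k\pi_ka_k\le NZ^+.\tag{24}$$

Fix $t$, and let primes denote the fit without observation $t$. Deleting an observation lowers the minimum, so the same identity gives $\sum_k\pi_ka'_k\le Z^+$.

Suppress the index of the cell containing $S_t$, and write
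$$\varepsilon=|\varepsilon_t|,\qquad v=|v_t|,\qquad\gamma=a-a',\qquad s=\sqrt{2J}\,\|g'-g\|_\mu,\qquad b=5M .$$
By (20), $|\varepsilon_i'-\varepsilon_i|\le s$ for every $i$. Since $|f|\le M\mu$ and $q_0\ge\mu/2$, the clipped held-out loss satisfies
$$\mathcal L_t:=\frac{|f-\bar g'|^2}{\mu q_0a'}(S_t)\le\frac{\min\{8M^2,(\varepsilon+s)^2\}}{a'}.$$

The reduced objective is no larger at $(g',a')$ than at $(g,a)$. Its gradient at $(g,a)$ is minus the gradient of loss $t$. Hence its Bregman divergence between these points is at most
$$2\langle v_t,\varepsilon_t'-\varepsilon_t\rangle+v^2\gamma .$$
A loss $i$ in the same cell contributes $|\varepsilon_i'-\varepsilon_i+\gamma v_i|^2/a'$ to this divergence. Keeping these terms, the ridge term and the cell's penalty term gives
$$\frac{s^2}\eta+\frac{b^2\gamma^2}{a^2a'}+\sum_{i\ne t\text{ in the cell}}\frac{(|\gamma||v_i|-s)_+^2}{a'}\le2vs+v^2\gamma.\tag{25}$$

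**Step 3: Bound the held-out loss by its rank.** Let $j$ be the rank of $|\varepsilon_t|$ within its cell, in decreasing order with ties broken by index. We claim that
$$\mathcal L_t\le\frac{\varepsilon^2}a+34\eta v^2+\frac{18bv}{j+3}.\tag{26}$$
If $v=0$, then (25) gives $s=0$, so $\mathcal L_t=0$. Assume now that $v>0$.

*Case $v\gamma\le2s$.* By (25), $s\le4\eta v$, and so $\gamma\le8\eta$. Since $a\ge16\eta$,
$$\mathcal L_t\le v^2\frac{(a+4\eta)^2}{a-8\eta}\le v^2(a+34\eta).$$

*Case $v\gamma>2s$.* The right side of (25) is at most $2v^2\gamma$. Each of the $j-1$ higher-ranked observations contributes at least $v^2\gamma^2/(4a')$ to the left side. Hence
$$y:=\frac\gamma{a'}\le\frac{2\varepsilon^2}{b^2+(j-1)\varepsilon^2/4},\qquad\frac1{a'}=\frac{1+y}a,\qquad s\le\frac{\varepsilon y}{2(1+y)}.$$
If $\varepsilon\ge b$, then $\mathcal L_t\le8M^2\cdot3\varepsilon^2/(b^2a)\le\varepsilon^2/a$. If $\varepsilon<b$, then $y\le8/(j+3)$, and
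$$\mathcal L_t\le\frac{\varepsilon^2}a\Big(1+\frac y{2(1+y)}\Big)^2(1+y)\le\frac{\varepsilon^2}a\Big(1+\frac{9y}4\Big)\le\frac{\varepsilon^2}a+\frac{18bv}{j+3}.$$
This proves (26).

Sum (26) over $t$. By (24), Cauchy–Schwarz and $\sum_{j\ge1}(j+3)^{-2}\le1/3$,
$$\sum_t\mathcal L_t\le NZ^++34\eta N+52M\sum_k\sqrt{N\pi_k}\le N(Z^++86\eta).$$

**Step 4: Take expectations.** For each $t$, exchangeability gives $\mathbb E\,\mathcal U=\mathbb E[\mathcal L_t\sum_k\pi_ka_k']$. Averaging over $t$,
$$\mathbb E\,\mathcal U\le\mathbb E[Z^+(Z^++86\eta)]\le(\|Z^+\|_2+43\eta)^2 .$$
To bound $Z^+$, evaluate the augmented objective at $g^*$ and minimize over $a$. Minkowski's inequality gives
$$\|Z^+\|_2\le\sum_k\sqrt{\frac{\pi_kb_k^2+(N+1)\,n_k(f-g^*)^2}N}+\frac{J\|g^*\|_\mu^2}{\eta N}.$$
By (22), the right side is at most $\sqrt{1+1/N}\,\Phi(g^*)+(5+16+2)\eta\le\Phi(g^*)+24\eta$. This proves (23). ∎

## B Details for Shapley Values and Semivalues

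### B.1 Proof of Corollary 1

**Step 1: Identify the readout.** For $a\perp\mathbf 1$, let $a(S)=\sum_{i\in S}a_i$. These functions make up $\mathcal P_1$. Direct calculation gives
$$a^\top\phi(u)=\frac n{n-1}\sum_Sw(S)a(S)u(S),\qquad\sum_{|S|=s}w(S)a(S)a'(S)=\frac{a^\top a'}n.\tag{27}$$
Since $\mathcal P_1\subseteq\mathcal P_k$, each contrast is a readout of $h_w$, with $R^2=n/(n-1)$.

**Step 2: Bound the leverage.** A polynomial of bounded degree that is nonnegative on $\{1,\dots,n-1\}$ has its maximum there bounded by a constant times its average. For large $n$, this follows from Riemann sums and equivalence of norms on polynomials. For bounded $n$ it is trivial.

Let $h\in\mathcal P_k$ and $j\in\{2,4\}$. The average $\mathbb E_sh^j$ over coalitions of size $s$ is a polynomial in $s$ of degree at most $jk$, and it vanishes at $0$ and $n$. Under the size-uniform law, $\tilde w_s=(n-1)^2/\{s(n-s)\}\ge1$. Hence $\tilde w_s\mathbb E_sh^j$ is also a polynomial, and
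$$\max_s\tilde w_s\,\mathbb E_sh^j\le C_k\sum_Swh^j.\tag{28}$$
By symmetry, $\ell$ depends only on $s$. Summing (28) with $j=2$ over an orthonormal basis gives $L\le C_k\dim\mathcal P_k\le C_kn^k$. Passing to the kernel law multiplies $\ell$ by $W/\tilde w_s\le W$.

**Step 3: Bound the kurtosis.** Under either law,
$$\sum_Sw\tilde wh^4\le C_kW\sum_Swh^4 .$$
For the kernel law this is immediate. For the size-uniform law it follows from (28), because $\tilde w_s$ has average $W$.

Let $\mathbb E_{(p)}$ denote expectation when each player is included independently with probability $p$. The Beta integral gives
$$\sum_Swh^j=\frac{n-1}n\int_0^1\frac{\mathbb E_{(p)}h^j}{p(1-p)}\,dp .$$
The integrand is a nonnegative polynomial of degree at most $jk-2$. By equivalence of norms, the integral is comparable to $\max_{1/4\le p\le3/4}\mathbb E_{(p)}h^j$. For such $p$, hypercontractivity [19, Theorem 10.21] gives $\mathbb E_{(p)}h^4\le C^k(\mathbb E_{(p)}h^2)^2$ for every $h$ of degree at most $k$. Therefore $\sum_Swh^4\le C_k\|h\|_w^4$, and $\chi\le C_k\log n$.

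The displayed bounds now follow from Theorem 2, $T\le L\|u-h_w\|_w^2$ and $\|u\|_w^2\le W\|u\|_\infty^2$. ∎

### B.2 Proof of Proposition 1

For $k=1$, (27) gives $\ell(S)=\tilde w(S)\,s(n-s)/(n-1)$. For the centered vector it gives $F^\top F=R^2I$, and so $V=R^2T$.

(a) Here $\ell\equiv L=n-1$. Thus $\mathbb E[\ell\xi]=0$ and $\mathbb EB^2=(L-1)I$. Moreover,
$$\mathbb E\langle B_1\xi_2,B_2\xi_1\rangle=\mathbb E[(x_1^\top x_2)^3e_1e_2]=\big|\mathbb E[e\,x^{\otimes3}]\big|^2\ge0 .$$
Hence $Q\ge R^2\{(L-1)T+|P\theta|^2\}$, and $|P\theta|\asymp\|h_w\|_w$. Theorem 1(b) gives the lower bound and Theorem 1(a) the upper bound.

(b) Take $a=(1,-1,0,\dots,0)^\top/\sqrt2$. Let $y_s$ be $s(n-s)/n^2$ minus its average over $1\le s\le n-1$, and set $u(S)=y_{|S|}a(S)$. Then $\|u\|_\infty\le1$ and $n^{-1}\sum_sy_s^2\asymp1$.

By (27), $h_w=0$ and $T\le L\asymp n\log n$. Since $a(S)^4=a(S)^2/2$, the same identities give $V\asymp W$ and
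$$F\,\mathbb E[\ell\xi]=\frac1{n-1}\sum_s\ell_sy_s=\frac{Wn^2}{(n-1)^2}\sum_sy_s^2\asymp L .$$
Theorem 1(b) yields $\|r_m\|_2\ge cL/m$ for $m\ge Cn\log^2n$. The last claim follows from $\sqrt{\mathrm{MSE}}\ge\|r_m\|_2-\sqrt{V/m}$. ∎

### B.3 Proof of Corollary 2

Here $J=O(n)$. Inequality (21) holds for all $q$ and $h$, so $\inf V\ge\min_{\mathcal G}\Phi^2$. By (23), it suffices to find a minimizer of $\Phi$ that satisfies (22).

Let $\Pi$ project orthogonally, on each cell, onto the span of the constants and $\rho$. For $\beta\perp\mathbf 1$, put $g_\beta(S)=\rho(S)\sum_{i\in S}\beta_i$. A minimizer can be taken of the form
$$g^*=\Pi f+(I-\Pi)g_\beta .$$
The quadratic form $n_k((I-\Pi)g_\beta)^2$ on $\mathbf 1^\perp$ is permutation invariant. It therefore equals $c_k^2|\beta|^2$ for some $c_k\ge0$ independent of $u$.

Since $|\rho|$ is constant on cells, $n_k(f)\le\Lambda_k:=\sum_{S\in C_k}|\rho(S)|$. Thus $\Phi(g^*)\le\Phi(0)\le\Lambda$, and the triangle inequality gives $|\beta|\sum_kc_k\le2\Lambda$. Choose
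$$\pi_k=\frac13\Big(\frac{\Lambda_k}\Lambda+\frac{c_k}{\sum_jc_j}+\frac1K\Big),\qquad M=3\Lambda,$$
reading the middle ratio as $1/K$ if all $c_j$ vanish. Then $|f|\le M\mu$, and
$$\|g^*\|_\mu^2\le\sum_k\frac{\Lambda_k^2+c_k^2|\beta|^2}{\pi_k}\le15\Lambda^2\le2M^2 .$$
This verifies (22). Finally, for the Shapley value,
$$\Lambda=\frac2{\sqrt n}+\sum_{s=1}^{n-1}\sqrt{\frac n{s(n-s)}}=O(\sqrt n).\qquad∎$$
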